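# The Complexity of Optimal Stopping with Dynamic Variational Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many payoff evaluations are needed to solve a path-dependent optimal stopping problem with horizon $T$ under time-consistent dynamic variational preferences. Payoffs lie in $[0,1]$, shocks come from a fixed finite set, the reference distribution carries no penalty, and the accuracy is fixed. Let $K\in[2,T]$ bound the relative entropy of all distributions with penalty at most one. We give a Monte Carlo algorithm of cost $T^{O(K/\log K)}$. For every such $K$, a preference with four-valued shocks shows that the exponent is optimal up to a constant factor. For stationary penalties whose sublevel sets shrink like those of a $p$-th power, the logarithm of the optimal cost has exact order $\log T$ if $p\le 2$ and $T^{1-2/p}$ if $p>2$. Continuity from below at the infinite horizon alone implies polynomial cost. In general, the degree of the polynomial must grow as the accuracy is refined.

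**Keywords:** Optimal Stopping, Dynamic Variational Preferences, Dynamic Convex Risk Measures, Relative Entropy, Nested Simulation, Query Complexity

**JEL-Classification:** C61, C63, D81

## 1 Introduction

The holder of a Bermudan option and a firm timing an investment both choose when to collect a payoff that may depend on everything observed so far. If they distrust their probabilistic model, they may evaluate a stopping time $\tau$ by
$$\min_{\mathbb Q}\left(\mathbb E^{\mathbb Q}[X_\tau]+\alpha(\mathbb Q)\right),$$
where nature pays a *penalty* $\alpha(\mathbb Q)$ for choosing the distribution $\mathbb Q$. The time-consistent criteria of this form are the *dynamic variational preferences* of [12] or, up to sign, dynamic convex risk measures.

The stopping problem is solved by backward induction in [16] for multiple priors and in [8] for general penalties. Backward induction, however, visits every history, and the number of histories is exponential in $T$. Moreover, it is observed in [8] that a non-trivial penalty obstructs the shortcuts which give explicit solutions in [16]. This leaves open for which preferences the solution can be computed, and at what cost.

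For an expected utility maximizer, [4] gives an algorithm that is polynomial in $T$ at every fixed accuracy. Under variational preferences, even the evaluation of a single stopping time involves $T$ nested nonlinear operations. Policy iteration and dual representations for this setting are developed in [11]. The estimators for repeatedly nested expectations in [17] and [18] have cost bounds exponential in the number of nestings. The results of [14] on recursive entropic risk concern tabular models, whereas here every history is a separate state.

We show that the cost is governed by one number, the *entropy budget* $K$. It is the largest relative entropy that nature can buy with one unit of penalty. For payoffs in $[0,1]$, a fixed finite set of shocks, an unpenalized reference distribution and fixed accuracy, the results are as follows.

* For $2\le K\le T$, the value and a nearly optimal stopping time can be computed at cost $T^{O(K/\log K)}$. The penalty may depend on the history, and it need be neither smooth nor law invariant.
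* For every $K$ in this range, there is a preference with four-valued shocks for which every algorithm needs $T^{\Omega(K/\log K)}$ payoff evaluations.
* Every stationary preference needs $e^{\Omega(K)}$ payoff evaluations. This matches the upper bound whenever $K$ grows like a power of $T$.
* Continuity from below at the infinite horizon, a standing assumption in [8], implies polynomial cost.

For general payoffs, the comparison suggested by explicit examples is therefore reversed. A fixed non-trivial set of one-step priors forces exponential cost, while a penalty that dominates a fixed multiple of relative entropy allows polynomial cost.

The main tool is an improvement step for variational submartingales. It uses a single layer of conditional expectations and, in suitable units, reduces the maximal error from $x$ to $x-\log(1+x)$, whatever the horizon. About $K/\log K$ such steps replace the $T$ steps of backward induction.

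Several ingredients have precedents. The step combines the logarithmic transformation of entropic control [19] with a linearization of the kind used in policy iteration [15]. The passage from evaluation to stopping is a nonlinear version of the pathwise scheme in [4]. Evaluating an iteration on a scenario tree only where it is needed is also the method of [2] and [20]. Relative entropy governs the sample size of importance sampling in [3], and our sharp lower bound uses a simulation argument in the spirit of [9]. To our knowledge, the error recursion and the resulting complexity bounds are new.

Section 2 sets up the model and Section 3 develops the improvement step. The main results are stated in Section 4. Section 5 treats examples, including models on general state spaces, and Section 6 concludes. Longer proofs are collected in the Appendix.

## 2 The Model

Let $S$ be a set of $m\geq2$ shocks and $\Delta$ the set of distributions on $S$. Fix $\nu\in\Delta$ with smallest weight $\nu_{\min}>0$, and let $\mathbb P_0:=\nu^{\otimes T}$. We write $\mu f:=\sum_s\mu(s)f(s)$, $H$ for relative entropy, and $|\cdot|$ for the Euclidean norm.

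A *history* at time $t$ is an element $h\in S^t$. The history of a path $\omega\in S^T$ at time $t$ is $\omega_t$. A *process* is a function $L$ on histories, and $L(h\cdot)$ denotes the function $s\mapsto L(hs)$.

### 2.1 Preferences and the Entropy Budget

**Assumption 2.1.** *For each history $h$ before time $T$, the one-step penalty $\gamma_h:\Delta\to[0,\infty]$ is convex and lower semicontinuous, and $\gamma_h(\nu)=0$.*

The preference is *stationary* if $\gamma_h=\gamma$ for all $h$. Put
$$I_h(f):=\min_{\mu\in\Delta}\big(\mu f+\gamma_h(\mu)\big).$$
As in [8], a process $L$ is a *variational martingale* if $L(h)=I_h(L(h\cdot))$ before time $T$. It is a *variational submartingale* if "$\le$" holds instead.

For $\xi:S^T\to\mathbb R$, let $(\pi_t(\xi))_{t\le T}$ be the variational martingale with terminal value $\xi$. Backward induction gives
$$\pi_0(\xi)=\min_{\mathbb Q}\big(\mathbb E^{\mathbb Q}[\xi]+\alpha(\mathbb Q)\big),\qquad \alpha(\mathbb Q):=\mathbb E^{\mathbb Q}\Big[\sum_{t<T}\gamma_{\omega_t}\big(\mathbb Q(\cdot|\omega_t)\big)\Big],\tag{1}$$
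where $\mathbb Q(\cdot|\omega_t)$ is the conditional distribution of the next shock. Every normalized time-consistent convex risk measure on the tree is, up to sign, such a composition [5]. The additional requirement here is that $\nu$ is not penalized.

**Definition 2.2.** *A number $K\ge2$ is an* entropy budget *if $\alpha(\mathbb Q)\le1$ implies $H(\mathbb Q|\mathbb P_0)\le K$. The smallest one is denoted by $K_T$.*

### 2.2 The Agent's Problem

Given a payoff process $X$ with values in $[0,1]$, the agent seeks
$$V:=\max_{\tau\le T}\pi_0(X_\tau).$$
She knows her preference. She learns about $X$ through *queries*, each of which returns $X(h)$ at a history of her choice.

**Definition 2.3.** *For $0<\varepsilon<1/2$, let $N(T,\varepsilon)$ be the least $N$ such that some adaptive randomized algorithm with at most $N$ queries estimates $V$ within $\varepsilon$, with probability at least $2/3$, for every $X$.*

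Our lower bounds count only queries. Our upper bounds count all *operations*: queries, random draws from $S$, elementary real operations, and solutions of the one-step convex problem (2) below.

## 3 Improving Variational Submartingales

We first add a small amount of entropy to the penalty.

**Definition 3.1.** *For $\theta>0$, let*
$$J_h(f):=\min_{\mu\in\Delta}\big(\mu f+\gamma_h(\mu)+\theta H(\mu|\nu)\big).\tag{2}$$
*We denote the resulting preference by $\pi^\theta$ and call its variational (sub)martingales $\theta$-(sub)martingales.*

By the chain rule for relative entropy, $\pi_0^\theta$ has penalty $\alpha+\theta H(\cdot|\mathbb P_0)$. If $0\le\xi\le1$, a minimizer in (1) has penalty at most one. Hence, for an entropy budget $K$,
$$\pi_0(\xi)\le\pi_0^\theta(\xi)\le\pi_0(\xi)+\theta K.\tag{3}$$

**Lemma 3.2.** *If $\mu$ attains the minimum in (2), then for every $g:S\to\mathbb R$,*
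$$-\theta\log\big(\mu e^{-g/\theta}\big)\le J_h(f+g)-J_h(f)\le\mu g.$$

*Proof.* See Appendix A.1. □

Let $L$ be a $\theta$-submartingale. Denote its *slack* by $a(h):=J_h(L(h\cdot))-L(h)\ge0$, and let $\mu_h$ be the minimizer in $J_h(L(h\cdot))$. For $h\in S^t$, put
$$Z(h):=\mathbb E^{\mu}_h\Big[\exp\Big(-\frac1\theta\sum_{u=t}^{T-1}a(\omega_u)\Big)\Big],\tag{4}$$
where the path starts at $h$ and follows the kernels $\mu$. Thus $Z=1$ at time $T$, and $Z(h)=e^{-a(h)/\theta}\mu_hZ(h\cdot)$ before.

The improvement step replaces $L$ by $L-\theta\log Z$. We state it in a form that allows for sampling errors. The exact step is the case $\hat Z=Z$, $\zeta=0$.

**Proposition 3.3 (Improvement Step).** *Let $Y$ be the $\theta$-martingale with the same terminal value as $L$, and suppose $Y-L\le\theta x$ for a constant $x\ge 0$. Let $\zeta\ge0$, and let $\hat Z$ be a strictly positive process, equal to one at time $T$, such that*
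$$\hat Z(h)\ge e^{-a(h)/\theta}\mu_h\hat Z(h\cdot),\qquad \hat Z\le Z+\frac{\zeta}{1+x}.\tag{5}$$
*Then $L':=L-\theta\log\hat Z$ is a $\theta$-submartingale with the same terminal value, and*
$$0\le Y-L'\le\theta\big(x-\log(1+x)+\zeta\big).$$

*Proof.* By the first inequalities in Lemma 3.2 and in (5),
$$J_h(L'(h\cdot))\ge L(h)+a(h)-\theta\log\big(\mu_h\hat Z(h\cdot)\big)\ge L'(h).$$
So $L'$ is a $\theta$-submartingale, and $L'\le Y$ by backward induction.

Put $D:=(Y-L)/\theta$ and $w:=1+x-D\ge1$. The second inequality in Lemma 3.2 gives $D(h)\le a(h)/\theta+\mu_hD(h\cdot)$. Therefore
$$\mu_hw(h\cdot)\le w(h)+a(h)/\theta\le e^{a(h)/\theta}w(h).$$
Since $w=1+x$ at time $T$, backward induction yields $Z\le w/(1+x)$. By (5) and $\log y\le y-1$,
$$\frac{Y-L'}{\theta}=D+\log\hat Z\le D+(w+\zeta-1)-\log(1+x)=x+\zeta-\log(1+x).\qquad\square$$

Intuitively, if nature could reach the horizon with little slack and with non-negligible probability, the error at the starting history would not be maximal. So $Z$ is small wherever the error is nearly maximal, and there the correction is large.

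The next result reduces stopping to a number of evaluations that does not depend on $T$.

**Proposition 3.4 (From Evaluation to Stopping).** *Let $\eta>0$, $n:=\lfloor1/\eta\rfloor+1$ and $\xi_0:=1$. Given $\xi_j$, let $Y_j$ be the $\theta$-martingale with terminal value $\xi_j$, let $L_j$ be any process with $Y_j-\eta\le L_j\le Y_j$, and put*
$$A_j:=\{\omega: L_j(\omega_t)\ge X(\omega_t)+\eta\text{ for all }t\le T\},\qquad \xi_{j+1}:=\xi_j-\eta\mathbb I_{A_j}.$$
*Then $0\le\xi_j\le1$ for $j\le n$. The stopping time*
$$\tau:=\min\{t:\ L_j(\omega_t)<X(\omega_t)+\eta\text{ for some }j<n\}$$
*satisfies $\tau\le T$ and*
$$\max_{\sigma\le T}\pi_0^\theta(X_\sigma)\le Y_{n-1}(\emptyset)\le\pi_0^\theta(X_\tau)+2\eta.$$

*Proof.* See Appendix A.1. □

## 4 Main Results

### 4.1 General Penalties

**Theorem 4.1 (Upper Bound).** *Let $K$ be an entropy budget and $0<\varepsilon<1/2$. There is a randomized algorithm producing a number $\hat V$ and a stopping time $\tau$ such that, for every $X$, with probability at least $9/10$,*
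$$|\hat V-V|\le\varepsilon\quad\text{and}\quad\pi_0(X_\tau)\ge V-\varepsilon.$$
*Computing $\hat V$ and running $\tau$ along any path takes at most*
$$\left(\frac{mTK}{\varepsilon}\right)^{CK/(\varepsilon^2\log K)}$$
*operations, where $C$ is an absolute constant.*

*Proof.* See Appendix A.2. □

The dependence on $K$ is optimal already for an agent who observes two coins and distrusts only the first. Let $S=\{-1,1\}^2$ with $\nu$ uniform. The *two-coin preference* with parameter $K\geq 2$ has the stationary penalty
$$\gamma(\mu):=\begin{cases}H(\mu|\nu)/K&\text{if the second coin is fair and independent of the first,}\\ \infty&\text{otherwise.}\end{cases}$$
Clearly $K$ is an entropy budget.

**Theorem 4.2 (Lower Bound).** *Consider the two-coin preference.*

(a) *For every $\varepsilon\in(0,1/2)$ there are $c>0$ and $T_0$ such that*
$$N(T,\varepsilon)\ge T^{\,cK/\log K}\qquad\text{for all }T\ge T_0\text{ and }2\le K\le T.$$

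(b) *For every $K\geq 2$ there is $C_K$ such that, for all $\varepsilon\in(0,1/2)$,*
$$\liminf_{T\to\infty}\frac{\log N(T,\varepsilon)}{\log T}\ge\frac14\log_2\log\frac1\varepsilon-C_K.$$
*In particular, no algorithm is polynomial in $T$ and $1/\varepsilon$ jointly.*

*Proof.* See Appendix A.4. □

Together, the two theorems give the worst-case complexity.

**Corollary 4.3.** *Let $S=\{-1,1\}^2$ with $\nu$ uniform, and fix $\varepsilon\in(0,1/2)$. For large $T$, uniformly in $2\le K\le T$, the maximum of $N(T,\varepsilon)$ over all preferences with entropy budget $K$ is $T^{\Theta(K/\log K)}$.*

### 4.2 Stationary Penalties

For a stationary preference, the budget can be read off the one-step penalty. It also bounds the cost from below for each individual preference. Put
$$r(y):=\max\{|\mu-\nu|:\gamma(\mu)\le y\},\qquad k_T:=\max_{1\le n\le T}n\,r(1/n)^2.$$

**Theorem 4.4.** *For every stationary penalty,*
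$$k_T/2\le K_T\le(3k_T+2)/\nu_{\min}.$$
*Moreover, there are $c,C>0$, depending only on $\nu$ and $\varepsilon$, such that for all $T\ge3$,*
$$c\,(K_T+\log T)\le\log N(T,\varepsilon)\le C\,\frac{K_T\log T}{\log K_T}.$$

*Proof.* See Appendix A.3. □

The two bounds have the same order if $K_T$ is bounded, and also if $K_T$ is at least a positive power of $T$.

**Corollary 4.5.** *Suppose $r(y)\asymp y^{1/p}$ on $(0,1]$ for some $1\le p\le\infty$. Then, for every fixed $\varepsilon\in(0,1/2)$,*
$$\log N(T,\varepsilon)\asymp\begin{cases}\log T&\text{if }p\le2,\\ T^{1-2/p}&\text{if }p>2.\end{cases}$$

The case $p=\infty$ occurs exactly when $\gamma$ vanishes at some distribution other than $\nu$.

### 4.3 Infinite Horizon

Now let penalties $\gamma_h$ satisfying Assumption 2.1 be given for all finite histories. Then $\pi_0$ is defined on all payoffs that depend on finitely many shocks. The following hypothesis is part of Assumption 2.4 in [8] for an infinite horizon.

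**Theorem 4.6.** *Suppose $\pi_0$ has a monotone extension to $L^\infty(\nu^{\otimes\mathbb N})$ that is continuous from below. Then for every $\varepsilon\in(0,1/2)$ there is $d<\infty$ such that, for all $T\geq 2$, the problem with horizon $T$ can be solved in the sense of Theorem 4.1 with at most $T^d$ operations.*

*Proof.* See Appendix A.2. □

## 5 Examples

### 5.1 Entropic Penalties and Multiple Priors

If $\gamma_h\ge H(\cdot|\nu)/K$ for all $h$, with $K\ge2$ fixed, then $K$ is an entropy budget for every horizon and the cost is polynomial. This covers multiplier preferences in which nature is confined to arbitrary history-dependent closed convex sets containing $\nu$.

A small change of the penalty destroys this. For $\gamma=H(\cdot|\nu)^\beta$ with $\beta>1$, Corollary 4.5 applies with $p=2\beta$. It gives $\log N\asymp T^{1-1/\beta}$.

Next, let the shock be a fair sign whose mean nature may move freely within $[-\kappa,\kappa]$, where $0<\kappa\le1$. Then $k_T=\kappa^2T/2$. Since the constants in Theorem 4.4 do not depend on the penalty, $\kappa$ may vary with $T$. For $\kappa=T^{-b}$ with $0\le b<1/2$, we obtain $\log N\asymp T^{1-2b}$. Under the diffusion scaling $\kappa=O(T^{-1/2})$, the cost is polynomial.

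### 5.2 General State Spaces and Generalized AVaR

Finiteness of $S$ can be dropped for regular law-invariant criteria. Consider a process with values in Borel spaces, a simulator that draws the next state given the history, and measurable payoffs $X_t\in[0,1]$.

Let $I$ be a monotone, concave, cash invariant and law-invariant functional on the bounded random variables of an atomless space, with $I(0)=0$. The variational Snell envelope is given by $U_T:=X_T$ and
$$U_t:=\max\{X_t,\ I(\text{law of }U_{t+1}\text{ given }\mathcal F_t)\},$$
with $\mathcal F_0$ trivial.

**Proposition 5.1.** *Suppose that, for some $K\ge2$ and $\Lambda,r\ge1$,*

* *$I(f)\ge-K^{-1}\log\mathbb E[e^{-Kf}]$ for all bounded $f$;*
* *$|I(f)-I(g)|\le\Lambda\|f-g\|_r$ for all $[0,1]$-valued $f,g$.*

*Then $U_0$ can be estimated within $\varepsilon\in(0,1/2)$, with probability at least $2/3$, using at most $(TK\Lambda/\varepsilon)^{CrK/(\varepsilon^2\log K)}$ operations and simulator calls, where $C$ is an absolute constant.*

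*Proof.* See Appendix A.5. □

Consider the *generalized average value at risk*
$$\rho(f)=\min_{y\in\mathbb R}\big\{\lambda^{-1}\|(y-f)^+\|_r^\beta-y\big\},\qquad\lambda>0,\ \beta>1,\ r\ge1,$$
whose dynamic version is proposed in [8]. By [6], its minimal penalty is $c\,\|d\mu/d\nu\|_{r'}^{\beta'}$. Here $r',\beta'$ are the conjugate exponents and $c=(\lambda/\beta)^{\beta'-1}/\beta'$.

By Jensen's inequality, the normalized functional $I=-\rho-c$ has penalty
$$c\big(\|d\mu/d\nu\|_{r'}^{\beta'}-1\big)\ge c\beta'\log\|d\mu/d\nu\|_{r'}\ge\frac{c\beta'}{r}H(\mu|\nu).$$
This gives the first hypothesis. The second holds because the minimizing $y$ stays in a bounded interval when $0\le f\le1$.

So stopping under recursive generalized AVaR has polynomial cost at fixed accuracy. Ordinary AVaR is the case $\beta=r=1$, $\lambda<1$. Its recursive version needs $e^{\Theta(T)}$ queries already for coin tosses, by Corollary 4.5.

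## 6 Conclusions

At fixed accuracy, the worst-case cost of optimal stopping with entropy budget $K$ is $T^{\Theta(K/\log K)}$. For stationary penalties of power type, the same argument determines the exact order of the logarithm of the cost for each individual preference.

Two quantitative questions remain. We have not determined how the degree depends on the accuracy: for fixed $K$, our bounds are of order $\log\log(1/\varepsilon)$ and $\varepsilon^{-2}$. Also, the bounds in Theorem 4.4 can differ when $K_T$ is unbounded but grows more slowly than every power of $T$.

The exponents in Theorem 4.1 are too large for direct numerical use. The lower bounds concern general path-dependent payoffs and do not restrict methods that exploit a small Markov state.

## A Proofs

### A.1 Proofs of Lemma 3.2 & Proposition 3.4

*Proof of Lemma 3.2.* The upper bound follows by using $\mu$ in the minimum for $f+g$.

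For the lower bound, let $F$ be the objective in (2). Take $\mu'$ with $F(\mu')<\infty$ and put $\mu_\lambda:=(1-\lambda)\mu+\lambda\mu'$ for $0<\lambda<1$. As in [7], we use the identity
$$(1-\lambda)H(\mu|\nu)+\lambda H(\mu'|\nu)=H(\mu_\lambda|\nu)+(1-\lambda)H(\mu|\mu_\lambda)+\lambda H(\mu'|\mu_\lambda).$$
Together with convexity of $\gamma_h$, it gives
$$F(\mu)\le F(\mu_\lambda)\le(1-\lambda)F(\mu)+\lambda F(\mu')-\lambda\theta H(\mu'|\mu_\lambda).$$
Rearranging and letting $\lambda\downarrow0$ yields $F(\mu')\ge J_h(f)+\theta H(\mu'|\mu)$. Now add $\mu'g$ and use the Gibbs inequality
$$\mu'g+\theta H(\mu'|\mu)\ge-\theta\log(\mu e^{-g/\theta}).\qquad\square$$

*Proof of Proposition 3.4.* We show $Y_j\ge X$ by induction, starting from $Y_0=1$. If some path through $h$ lies in $A_j$, then
$$Y_{j+1}(h)\ge Y_j(h)-\eta\ge L_j(h)-\eta\ge X(h).$$
Otherwise $\xi_{j+1}=\xi_j$ on all paths through $h$, so $Y_{j+1}(h)=Y_j(h)$. In particular, $0\le\xi_j\le1$.

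Since $n\eta>1$ and $\xi_n\geq0$, no path lies in all of $A_0,\dots,A_{n-1}$. Hence $\tau\le T$. The processes $Y_j$ decrease in $j$. So at time $\tau$ we have, for some $j<n$,
$$Y_{n-1}\le Y_j\le L_j+\eta<X+2\eta.$$

A stopped $\theta$-martingale is again a $\theta$-martingale. Thus $\pi_0^\theta((Y_{n-1})_\sigma)=Y_{n-1}(\emptyset)$ for every stopping time $\sigma$. Both inequalities now follow from monotonicity and cash invariance. □

### A.2 Proofs of Theorems 4.1 & 4.6

**Lemma A.1.** *Let $0<\theta\le\eta\le1/6$, and suppose $\pi_0^\theta(\xi)\le\pi_0(\xi)+\eta$ whenever $0\le\xi\le1$. Then the conclusion of Theorem 4.1 holds with accuracy $3\eta$ and with at most $(mT/\theta)^{C/(\eta\theta\log(1/\theta))}$ operations.*

*Proof.* We first define the computation on the whole tree. We then evaluate only the part that is needed.

*Step 1: One evaluation.* Given $0\le\xi\le1$, start with the $\theta$-submartingale that equals $\xi$ at time $T$ and zero before. Its error is at most $\theta x_0$, where $x_0:=1/\theta$. Put
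$$\zeta:=\tfrac14,\qquad \delta:=\frac{\zeta\theta}{6T},\qquad x_{k+1}:=x_k-\log(1+x_k)+\zeta.$$

In each round, and for each $h\in S^t$ with $t<T$, let $\bar Z(h)$ be the average of $M$ fresh independent samples of the random variable in (4). Put $\bar Z:=1$ at time $T$, and
$$\hat Z(h):=\bar Z(h)+2\delta(T-t).$$
Then replace $L$ by $L-\theta\log\hat Z$.

Call the round *accurate* if $|\bar Z-Z|\le\delta$ at all histories. In that case,
$$e^{-a(h)/\theta}\mu_h\hat Z(h\cdot)\le Z(h)+\delta+2\delta(T-t-1)\le\hat Z(h),$$
and
$$\hat Z\le Z+3T\delta\le Z+\frac{\zeta}{1+x_0}.$$
So (5) holds for every $x\le x_0$. By Proposition 3.3, the error after $k$ accurate rounds lies in $[0,\theta x_k]$.

While $x_k\ge1$, we have $x_k-x_{k+1}\ge\frac12\log(1+x_k)\ge\frac13$. While $x_k\ge\theta^{-1/2}$, the decrement is at least $\frac14\log(1/\theta)$. Hence $x_d\le1$ for some
$$d\le\frac{4}{\theta\log(1/\theta)}+3\theta^{-1/2}+2=O\Big(\frac1{\theta\log(1/\theta)}\Big).$$
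After $d$ accurate rounds, the error is at most $\theta\le\eta$.

*Step 2: Stopping.* Use Step 1 to produce $L_0,\dots,L_{n-1}$ in Proposition 3.4. Output $\hat V:=L_{n-1}(\emptyset)$ and $\tau\wedge T$.

Suppose all $nd$ rounds are accurate, and put $V^\theta:=\max_\sigma\pi_0^\theta(X_\sigma)\in[V,V+\eta]$. Then
$$V^\theta-\eta\le\hat V\le V^\theta+2\eta,\qquad \pi_0(X_\tau)\ge\pi_0^\theta(X_\tau)-\eta\ge V-3\eta.$$

Given that all earlier rounds are accurate, the samples in the next round lie in $[0,1]$. By Hoeffding's inequality and a union bound, some round is inaccurate with probability at most $2nd\,m^Te^{-2M\delta^2}$. This is at most $1/10$ for
$$M:=\lceil\delta^{-2}\log(20nd\,m^T)\rceil.$$

*Step 3: Cost.* Compute values recursively on demand and store them, so that all random draws are used consistently.

One value in a round needs $M$ sampled paths. At each step of such a path, it needs $m+1$ values from the preceding round and one solution of (2). One value of $\xi_{j+1}$ needs $T+1$ values of $L_j$ and $T+1$ queries.

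The recursion therefore has depth at most $n(d+1)$. Its branching number and its work per call are $O(mTM)$, which is polynomial in $mT/\theta$. Computing $\hat V$ and running $\tau$ requires at most $n(T+1)+1$ top-level values. □

*Proof of Theorem 4.1.* By (3), Lemma A.1 applies with $\eta=\varepsilon/3$ and $\theta=\eta/K$. □

*Proof of Theorem 4.6.* Put $\eta:=\varepsilon/3$. We claim that there is $\delta\in(0,1)$ such that, at every horizon,
$$\mathbb P_0(A)\le\delta\ \text{ and }\ \alpha(\mathbb Q)\le1\quad\Longrightarrow\quad\mathbb Q(A)\le\eta/2.$$
Otherwise there are finite-horizon events $A_j$ and distributions $\mathbb Q_j$ with $\mathbb P_0(A_j)\le2^{-j}$, $\alpha(\mathbb Q_j)\le1$ and $\mathbb Q_j(A_j)>\eta/2$. Let $B_k:=\bigcup_{j\ge k}A_j$. The variables $-(4/\eta)\mathbb I_{B_k}$ increase to zero almost surely. But
$$\pi_0\big(-(4/\eta)\mathbb I_{B_k}\big)\le\pi_0\big(-(4/\eta)\mathbb I_{A_k}\big)\le-2+1,$$
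which contradicts continuity from below.

Now let $0\le\xi\le1$, and let $\mathbb Q$ attain the minimum in (1). Let $\sigma$ be the first time its density process exceeds $1/\delta$. Then $\mathbb P_0(\sigma\le T)\le\delta$, and so $\mathbb Q(\sigma\le T)\le\eta/2$.

Let $\mathbb Q'$ follow $\mathbb Q$ until $\sigma$ and $\nu$ afterwards. It satisfies $\alpha(\mathbb Q')\le\alpha(\mathbb Q)$, and its density is at most $1/(\delta\nu_{\min})$. Hence
$$\pi_0^\theta(\xi)\le\pi_0(\xi)+\frac\eta2+\theta\log\frac1{\delta\nu_{\min}}.$$
Lemma A.1 therefore applies with a value of $\theta$ that does not depend on $T$. □

### A.3 Proof of Theorem 4.4

**Lemma A.2.** *Let $X^0$ be a fixed payoff process. Let $X$ be a random one whose value always differs from that of $X^0$ by more than $2\varepsilon$. If $X(h)\ne X^0(h)$ has probability at most $p$ for each $h$, then $N(T,\varepsilon)\ge1/(3p)$.*

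*Proof.* Run an algorithm with $N$ queries on both inputs, using the same random draws. With probability at least $1-Np$ the runs coincide, and then one of them fails. Hence $1-Np\le2/3$. □

*Proof of Theorem 4.4.* Choose $n\le T$ and $\mu$ with $\gamma(\mu)\le1/n$ and $n|\mu-\nu|^2=k_T$. Using $\mu$ for $n$ periods and $\nu$ afterwards costs at most one. Pinsker's inequality then gives $K_T\ge k_T/2$.

Conversely, every $\mu'\in\Delta$ satisfies
$$|\mu'-\nu|^2\le k_T/T+(2k_T+2)\gamma(\mu').$$
To see this, distinguish the cases $\gamma(\mu')\le1/T$, $\ 1/(j+1)<\gamma(\mu')\le1/j$ with $1\le j<T$, and $\gamma(\mu')>1$. Since $H(\mu'|\nu)\le|\mu'-\nu|^2/\nu_{\min}$, the chain rule gives $K_T\le(3k_T+2)/\nu_{\min}$.

The upper bound on $N$ follows from Theorem 4.1, because $K_T\le\max\{2,T\log(1/\nu_{\min})\}$.

For the first lower bound, take $X^0=0$. Let $X$ equal one at all histories of a uniformly chosen date, and zero otherwise. Lemma A.2 gives
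$$N(T,\varepsilon)\ge(T+1)/3.\tag{6}$$

For the second, put
$$\lambda:=\frac{1-2\varepsilon}3,\qquad\mu_0:=\nu,\qquad\mu_1:=\nu+\lambda(\mu-\nu),\qquad\bar\mu:=\frac{\mu_0+\mu_1}2.$$
Assign $\mu_0$ or $\mu_1$ to each history before time $n$ by an independent fair coin, and assign $\nu$ to later histories. The resulting distribution $\mathbb Q$ has $\alpha(\mathbb Q)\le\lambda$ by convexity.

Let $D$ be the density of the first $n$ shocks under $\mathbb Q$ with respect to $\bar\mu^{\otimes n}$. For $i=0,1$,
$$\sum_s\sqrt{\mu_i(s)\bar\mu(s)}\le1-\frac{|\mu_i-\bar\mu|^2}8=1-\frac{\lambda^2k_T}{32n}.$$
Hence $\mathbb E^{\mathbb Q}[D^{-1/2}]\le e^{-\lambda^2k_T/32}$. With $\Lambda:=\lambda^2e^{\lambda^2k_T/16}$, Markov's inequality gives $\mathbb Q(D\le\Lambda)\le\lambda$.

Let $X$ and $X^0$ vanish before $T$, with terminal values $\mathbb I_{\{D\le\Lambda\}}$ and $1$. Their values are at most $2\lambda$ and exactly one, and $1-2\lambda>2\varepsilon$. Along a fixed path, $D$ has mean one over the random assignment, so $D>\Lambda$ has probability at most $1/\Lambda$. Lemma A.2 yields
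$$N(T,\varepsilon)\ge\frac{\lambda^2}3e^{\lambda^2k_T/16}.\tag{7}$$
The lower bound in the theorem follows from (6), (7) and the upper bound on $K_T$. □

### A.4 Proof of Theorem 4.2

We construct random payoffs from $d$ layers of blocks. Fix integers $d\ge1$ and $b\ge0$, and let $T\geq 32d$. Let $q\ge2$ be the largest power of two with $2dq^4\le T$, so that $q\ge(T/(32d))^{1/4}$. Put
$$n:=q^4,\qquad\varphi(z):=\min\{1,(b+z/\sqrt n)^+\}.$$
For integer $z$, the number $2^n\varphi(z)$ is an integer.

Histories at times $0,2n,\dots,2dn$ receive a *type* in $\{1,2\}$. The root has a prescribed type. The *block* of $2n$ periods following a history of type $i$ is generated as follows, independently of all other blocks.

1. Each history $h$ in the first half of the block receives an independent fair sign $\sigma_h$. The step from $h$ with shock $s=(s^1,s^2)$ has increment $\sigma_hs^i$. Let $z$ be the sum of the $n$ increments along the path.
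2. Each history at the midpoint receives an independent uniform bijection from $\{-1,1\}^n$ to $\{1,\dots,2^n\}$. Applied to the second coins of the remaining $n$ periods, it gives a rank $R$.
3. The history at the end of the block has type 2 if $R\le2^n\varphi(z)$, and type 1 otherwise.

The payoff vanishes before $T$. At time $T$, it equals one if the history at time $2dn$ has type 2, and zero otherwise. In particular, $V=\pi_0(X_T)$.

**Lemma A.3.** *With $j$ layers remaining, histories of types 1 and 2 have deterministic values $0\le u_j\le v_j\le1$. Here $(u_0,v_0)=(0,1)$ and, with $W$ a sum of $n$ independent fair signs,*
$$u_{j+1}=u_j-\frac1K\log\mathbb E\big[e^{-K(v_j-u_j)\varphi(W)}\big],\qquad v_{j+1}=u_j+(v_j-u_j)\mathbb E[\varphi(W)].$$

*Proof.* On functions of the second coin, the one-step functional is the expectation. On functions of the first coin, it is $f\mapsto-K^{-1}\log\nu e^{-Kf}$.

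By induction on $j$, the value at a midpoint is therefore $u_j+(v_j-u_j)\varphi(z)$. In the first half of the block, backward induction shows that the value depends only on the date and the current sum of increments. The signs $\sigma_h$ merely permute the successors. This gives the formulas, and $u_{j+1}\le v_{j+1}$ by Jensen's inequality. □

**Lemma A.4.** *If $v_d-u_d>2\varepsilon$, then $N(T,\varepsilon)\ge\frac13(q/5)^d$.*

*Proof.* Consider an algorithm that queries types at the ends of the blocks in one layer. We simulate it by an algorithm that queries only the types at the starts of these blocks.

For each block, the simulator gradually generates two copies, one for each type. The copies share their bijections. When a queried path first visits a history $h$ in the first half, and leaves it with shock $s$, the simulator draws a fair sign $e$. It sets $\sigma_h:=es^i$ in copy $i$. Each new rank is drawn uniformly from the unused ranks at its midpoint. Each copy thus has the correct distribution, also under adaptive queries.

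The two copies assign the same increment to the first explored edge out of each history. Each query explores at most one new edge in the first half that is not of this kind, because afterwards it visits only new histories. During the first $q$ queries to a block, the two sums $z$ along any explored path therefore differ by at most $2q$. The corresponding values of $\varphi$ differ by at most $2/q$.

At least $2^n-q\ge2^{n-1}$ ranks are unused at any midpoint. Conditionally on the past, each of these queries thus produces a first disagreement between the copies with probability at most $4/q$. A query that reuses a rank produces no new disagreement.

As long as the copies agree, the simulator returns their common answer. At the first disagreement or at the $q$-th query to the block, whichever comes first, it queries the type of the block. From then on it answers from the correct copy.

For every assignment of types to the starts of the blocks, the simulated output has the correct distribution. The expected number of queries is multiplied by at most $4/q+1/q=5/q$.

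Apply this reduction $d$ times to an algorithm with $N$ queries. We obtain an algorithm that can query only the type of the root, and does so with probability at most $N(5/q)^d$. It identifies either type with probability at least $2/3$. Its runs for the two types coincide until it makes the query, so the query has probability at least $1/3$. □

*Proof of Theorem 4.2.* ad (a): We distinguish three ranges of $K$.

If $K$ is bounded by a constant $K_0(\varepsilon)$, the claim follows from (6).

Let $T^{1/4}\le K\le T$. Giving the first coin the mean $\sqrt{K/T}$ costs at most $1/T$. This shows $k_T\ge K/4$. The claim follows from (7), since $\log T/\log K\le4$.

Finally, let $K_0(\varepsilon)\le K\le T^{1/4}$. Put $b:=\lceil\sqrt{2\log K}\,\rceil+1$, and let $d$ be the largest integer with
$$d(4b^2+2)/K<1-2\varepsilon.$$
For $K_0$ large enough, $d\geq1$ and $d\ge c'K/\log K$, where $c'>0$ depends only on $\varepsilon$. Also $d\le T^{1/4}$. For large $T$ we therefore have $2b\le\sqrt n$ and $q/5\ge T^{1/8}$.

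By Hoeffding's inequality, $\varphi(W)<1$ has probability at most $e^{-(b-1)^2/2}\le1/K$. Hence $v_{j+1}\ge v_j-1/K$.

In a block of type 1, nature can give each increment the mean $-2b/\sqrt n$, at a total penalty of at most $4b^2/K$. Under this distribution, $\varphi(z)>0$ has probability at most $e^{-b^2/2}\le1/K$. Hence $u_{j+1}\le u_j+(4b^2+1)/K$.

It follows that $v_d-u_d>2\varepsilon$. Lemma A.4 gives $N(T,\varepsilon)\ge T^{d/8}/3$, which proves (a).

ad (b): Take $b=0$. By the central limit theorem, $\operatorname{Var}\varphi(W)\ge c_0>0$ for large $n$.

For $0\le\lambda\le K$, the second derivative of $\lambda\mapsto\log\mathbb E[e^{-\lambda\varphi(W)}]$ is the variance of $\varphi(W)$ under a density bounded below by $e^{-K}$. It is therefore at least $c_0e^{-K}$. By Lemma A.3 and Taylor's formula,
$$v_{j+1}-u_{j+1}\ge c_1(v_j-u_j)^2,$$
where $c_1\in(0,1)$ depends only on $K$. Thus $v_d-u_d\ge c_1^{2^d}$.

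For small $\varepsilon$, this exceeds $2\varepsilon$ for some $d\ge\log_2\log(1/\varepsilon)-C_K$. With this $d$ fixed, Lemma A.4 gives $\liminf_T\log N(T,\varepsilon)/\log T\ge d/4$. Enlarging $C_K$ covers the remaining values of $\varepsilon$. □

### A.5 Proof of Proposition 5.1

We use the random tree of [1] and [10]. Put
$$y:=\big(\varepsilon/(2T\Lambda)\big)^r,\qquad m:=\lceil4T^2/y^4\rceil.$$
Give each node $m$ conditionally independent successors, drawn from the simulator. Apply $I$ to the uniform distribution $\nu$ on these successors, and let $\hat U$ be the resulting Snell envelope.

Given a node, the true values $U_{t+1}$ at its successors are independent and identically distributed. By the Dvoretzky–Kiefer–Wolfowitz inequality [13], their empirical distribution function is uniformly within $y$ of the true one, except with probability $2e^{-2my^2}$. This holds at all nodes simultaneously, except with probability at most $2m^Te^{-2my^2}\le1/10$.

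On that event, the quantile functions $f,g$ of the two laws satisfy $\|f-g\|_r^r\le\|f-g\|_1\le y$. Each step thus contributes an error of at most $\varepsilon/(2T)$. Since $I$ is $1$-Lipschitz in the supremum norm, $|\hat U_0-U_0|\le\varepsilon/2$.

On the sampled tree, the one-step penalty is $\gamma(\mu)=\sup_f(I(f)-\mu f)$. Averaging $f$ over permutations shows $I(f)\le\nu f$, so $\gamma(\nu)=0$. The first hypothesis and the Gibbs variational formula give $\gamma\ge H(\cdot|\nu)/K$. Hence Assumption 2.1 holds and $K$ is an entropy budget.

Apply Theorem 4.1 with accuracy $\varepsilon/2$, generating nodes only when they are needed. The total failure probability is at most $1/5$, and $\log m=O(r\log(T\Lambda/\varepsilon))$ gives the stated cost. □
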